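\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\up}[1]{\lceil #1\rceil}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Martingale duality for general multiple stopping\\ in continuous time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Bender, Schoenmakers and Zhang proved a pathwise martingale dual for multiple stopping with a general cashflow, finitely many dates and finitely many rights. We extend this duality to continuous time, for any filtration satisfying the usual conditions and any optional cashflow of class (D), without assumptions on its paths. For finitely many rights, there is a measurable family of martingales for which the pathwise supremum equals the value almost surely, at all starting times at once. For countably many rights and a cashflow that is also bounded below, there is no duality gap, but the dual infimum need not be attained. Two further results concern finitely many rights. Finite families of martingales approximate the value if the cashflow is upper semicontinuous and integrably bounded. One martingale and one increasing process per right give an exact dual for additive and multiplicative cashflows under volume constraints and random refraction periods.
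\end{abstract}

\section{Introduction}

The value of an optimal stopping problem is the infimum, over martingales, of an expected pathwise maximum. This was shown by Rogers (2002) and Haugh and Kogan (2004), following Davis and Karatzas (1994), and it underlies the Monte Carlo upper bounds for American options. With one exercise right, continuous time causes no difficulty. Every optional reward of class (D) has an optimal martingale, obtained by decomposing its Snell envelope; see El Karoui (1981) and, for another approach, Pennanen and Perkki\"o (2018).

Swing options raised the same question for several rights. Meinshausen and Hambly (2004) found a dual for the marginal value of a right, which Aleksandrov and Hambly (2010) and Bender (2011a) extended to volume constraints. Schoenmakers (2012) gave a dual for the total value that involves martingales only. Bender, Schoenmakers and Zhang (2015), cited below as BSZ, allowed the cashflow to be an arbitrary function of the exercise dates. Their Theorem~3 uses one martingale for each history of earlier exercises, and the Doob martingales of the nested Snell envelopes give almost sure equality. Related duals exist for stochastic control (Brown, Smith and Sun, 2010), robust multiple stopping (Laeven et al., 2020) and optimal switching (Ye and Wong, 2026). These results concern discrete decision dates.

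Less is known in continuous time. Bender (2011b) obtained a dual for additive cashflows with unit volume and a constant refraction period. Kobylanski, Quenez and Rouy-Mironescu (2011) treated general rewards on the primal side. They work with families of random variables, and they aggregate the reduced reward into a process under strong regularity assumptions. The recent study of waiting constraints by Regragui, Vanmaele and Benth (2026) is also primal. We know of no pathwise dual for a general cashflow in continuous time.

The goal of this paper is to prove one for optional cashflows of class (D). For finitely many rights we obtain almost sure equality, as in discrete time. For countably many rights, whose exercise times may accumulate, we show that there is no gap if the cashflow is also bounded below. The argument of BSZ does not carry over. There are now uncountably many exercise histories, and the corresponding Doob martingales may have no jointly measurable version (Example~\ref{ex:doob}). Even when they all vanish, the zero family may fail to be optimal (Example~\ref{ex:bm}). We therefore replace the nested Snell envelopes by measurable supermartingales that dominate them, and we construct martingales above these.

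Several ideas in the proof come from elsewhere. The use of Choquet's theorem to pass from semicontinuous to measurable payoffs follows Kellerer (1984). It was applied to supermartingales by Vovk (2009) and to discrete-time adapted transport by Kr\v{s}ek and Pammer (2024). Proposition~\ref{prop:compact} is a version of the compactness theorem of Baxter and Chacon (1977). The betting argument in Proposition~\ref{prop:inf} is that of Shafer, Vovk and Takemura (2012). The iteration in Proposition~\ref{prop:maj} was introduced for discrete-time optimal stopping by Goldberg and Chen (2018).

Section~\ref{sec:general} states and proves the general representation, which is an existence result. Section~\ref{sec:finite} gives explicit constructions with finitely many martingales for two classes of cashflows. Section~\ref{sec:ex} contains examples that mark the limits of the results.

\section{General multiple stopping in continuous time}\label{sec:general}

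Let $(\Omega,\cF,(\cF_t)_{0\le t\le T},P)$ satisfy the usual conditions, with $\cF=\cF_T$. Stopping times take values in $[0,T]$ unless stated otherwise, and $\E_\theta$ is the conditional expectation given $\cF_\theta$. Put $D_m=\{i2^{-m}T:0\le i\le 2^m\}$ and $D=\bigcup_mD_m$. A pathwise statement is meant to hold outside a single null set, for all time arguments simultaneously.

For $k\in\N\cup\{\infty\}$ let $\Delta_k$ be the compact metrizable space of nondecreasing sequences $\bt=(t_j)$ of length $k$ in $[0,T]$. A \emph{strategy} is a $\Delta_k$-valued vector of stopping times. We write $\cT_k$ for the set of strategies, and $\cT_k(\theta)$ for those with $\tau_1\ge\theta$. The sets $\Delta_0$ and $\cT_0$ contain only the empty sequence, with $s_0=\sigma_0=0$. A function on $\Delta_k$ is applied to longer sequences by ignoring the later entries.

Let $\cO_k$ be the $\sigma$-field on $\Delta_k\times\Omega$ generated by the maps $(\bt,\omega)\mapsto H_{t_j}(\omega)$, where $H$ is optional and $t_j$ is an entry of $\bt$. For finite $k$ it is the trace of the product of the Borel $\sigma$-field of $\Delta_{k-1}$ with the optional $\sigma$-field. If $G$ is $\cO_k$-measurable and $\sigma\in\cT_{k-1}$, then $G(\sigma,t)\1_{\{t\ge\sigma_{k-1}\}}$ is optional, as one checks on the generators. We say that $G$ is \emph{of class (D)} if $\{G(\tau):\tau\in\cT_k\}$ is uniformly integrable.

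Fix the number of rights $L\in\N\cup\{\infty\}$. An \emph{optional cashflow} is a real $\cO_L$-measurable function $X$. If it is of class (D), its value at a stopping time $\theta$ is
\[
Y(\theta)=\esssup_{\tau\in\cT_L(\theta)}\E_\theta X(\tau).
\]
Strategies in $\cT_L(\theta)$ can be pasted on events in $\cF_\theta$. Hence this family is directed upwards, and
\begin{equation}\label{eq:paste}
Y(\theta)=Y(\theta')\ \text{ on }\{\theta=\theta'\},\qquad
\E_\theta Y(\theta')\le Y(\theta)\ \text{ if }\theta\le\theta'.
\end{equation}

\begin{definition}\label{def:field}
A \emph{martingale field} is a family $M=(M^k)_{k\in\N,\,k\le L}$ of real $\cO_k$-measurable functions such that
\begin{itemize}
\item[(a)] $M^k(\bs,s_{k-1})=0$ for all $\bs\in\Delta_{k-1}$;
\item[(b)] for each $\sigma\in\cT_{k-1}$, the process $M^k(\sigma,t\vee\sigma_{k-1})$ is an almost surely c\`adl\`ag martingale for the filtration $(\cF_{t\vee\sigma_{k-1}})$.
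\end{itemize}
If $L=\infty$, we also require that the sequence $\big(\sum_{k\le n}M^k(\tau)\big)_n$ be uniformly integrable for each $\tau\in\cT_\infty$, and $\sum_{k=1}^\infty$ denotes the lower limit of the partial sums.
\end{definition}

For a martingale field $M$ and a starting time $r$, put
\[
\Theta_r(M)=\sup_{\bt\in\Delta_L,\ t_1\ge r}\Big(X(\bt)+M^1(r)-\sum_{k=1}^LM^k(t_1,\dots,t_k)\Big).
\]
By the measurable projection theorem, $\Theta_\theta(M)$ is a random variable for each stopping time $\theta$.

\begin{theorem}[\textbf{Dual representation}]\label{thm:main}
Let $X$ be an optional cashflow of class (D). If $L=\infty$, assume also that $X$ is bounded below. Then there is an optional process $Y$ with $Y_\theta=Y(\theta)$ for all stopping times $\theta$, and the following hold.

\textbf{(i)} For every martingale field $M$ and every stopping time $\theta$, we have $Y_\theta\le\E_\theta\Theta_\theta(M)$.

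\textbf{(ii)} If $L<\infty$, there is a martingale field $M^*$, with components of class (D), such that almost surely
\[
Y_r=\Theta_r(M^*)\qquad\text{for all }r\in[0,T].
\]

\textbf{(iii)} If $L=\infty$, then for each $\varepsilon>0$ there is a martingale field $M$ such that almost surely
\[
\Theta_r(M)\le Y_r+\varepsilon\qquad\text{for all }r\in[0,T].
\]
\end{theorem}

\begin{remark}
The duality in Theorem~3 of BSZ follows by taking a filtration and a cashflow that are constant between integer dates, and restricting $M^*$ to integer arguments. Their identification of $M^*$ with Doob martingales does not extend, by Example~\ref{ex:doob}. For $X\ge0$ with integrable value, class (D) is necessary for (ii), because (ii) gives $X\le Y_0+\sum_kM^{*k}$. Example~\ref{ex:inf} shows that (iii) can fail for $\varepsilon=0$.
\end{remark}

Besides the projection and optional section theorems, we use three classical results.
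\begin{itemize}
\item[(F1)] An optional strong supermartingale $Z$ of class (D) has finite paths with left and right limits. Its right jumps are exhausted by a sequence of stopping times. It has a \emph{Mertens decomposition} $Z=Z_0+M-A$, where $M$ is a c\`adl\`ag martingale, $A$ is predictable, nondecreasing and integrable, and $M_0=A_0=0$. The Snell envelope of an optional process of class (D) is such a supermartingale and dominates the process (Dellacherie and Meyer, 1982, Appendix~I; El Karoui, 1981).
\item[(F2)] Let $c$ be a monotone function on all subsets of a compact metric space, continuous along increasing sequences of sets and along decreasing sequences of compact sets. Then $c(A)=\sup\{c(C):C\subset A\text{ compact}\}$ for analytic $A$ (Choquet's theorem; Dellacherie and Meyer, 1978, III.28).
\item[(F3)] Let $\Gamma$ be a Borel subset of a product of two Polish spaces. The points of the first factor over which $\Gamma$ has an uncountable section form an analytic set. If there are none, $\Gamma$ is a countable union of graphs of Borel functions with Borel domains (Kechris, 1995, 29.19 and 18.10).
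\end{itemize}
We also need the functional form of (F2). Let $I$ be a monotone functional on all $[0,1]$-valued functions on a compact metric space. Suppose it is continuous along increasing sequences and along decreasing sequences of upper semicontinuous (usc) functions. Then, for Borel $x$,
\begin{equation}\label{eq:choquet}
I(x)=\sup\{I(y):y\le x,\ y\text{ usc}\}.
\end{equation}
To see this, apply (F2) to the hypograph of $x$, with $c(A)=I(y_A)$, $y_A(z)=\sup\{a\in[0,1]:(z,a)\in A\}$ and $\sup\emptyset=0$.

\subsection{Compactness of the set of strategies}

For a jointly measurable $u$ on $\Delta_k\times\Omega$, write $p_\theta(u)=\sup_{\tau\in\cT_k(\theta)}\E u(\tau)$.

\begin{proposition}\label{prop:compact}
Let $k\le\infty$. Suppose that the functions $u_n$ on $\Delta_k\times\Omega$ are jointly measurable, usc in $\bt$, and bounded in absolute value by one integrable random variable. If $u_n\downarrow u$, then $p_\theta(u_n)\downarrow p_\theta(u)$.
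\end{proposition}

\begin{proof}
Let $c=\lim p_\theta(u_n)\ge p_\theta(u)$, and choose $\tau^n\in\cT_k(\theta)$ with $\E u_n(\tau^n)\ge c-1/n$. Let $(f_i)$ be dense in the unit ball of $C(\Delta_k)$. The vectors $(2^{-i}f_i(\tau^n))_i$ are bounded in $L^2(P;\ell^2)$. By Mazur's lemma and passage to a subsequence, there are convex combinations $\mu_n$ of the Dirac measures $\delta_{\tau^m}$, $m\ge n$, that almost surely converge weakly to a random probability $\mu$. It is carried by $\{t_1\ge\theta\}$. The portmanteau theorem and Fatou's lemma give
\[
\E\int u_j\,d\mu\ge\limsup_n\E\int u_j\,d\mu_n\ge c
\]
for each $j$. Hence $\E\int u\,d\mu\ge c$, and it remains to write $\mu$ as a mixture of strategies.

Let $\mu^j$ be the marginal of the first $j$ entries. If $f\in C(\Delta_j)$ vanishes on $\{t_j\ge q'\}$, then each $f(\tau^n)$, and therefore $\int f\,d\mu^j$, is $\cF_{q'}$-measurable. By right-continuity of the filtration, the restriction of $\mu^j$ to $\{t_j\le q\}$ is $\cF_q$-measurable. The Radon--Nikodym theorem with a parameter (Dellacherie and Meyer, 1982, V.58) now gives, for $q\in D$, a $\mathcal B(\Delta_{j-1})\otimes\cF_q$-measurable function $G^j_q$ with
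\[
\mu^j(d\bs,\,t_j\le q)=G^j_q(\bs)\,\mu^{j-1}(d\bs).
\]
We take $G^j_q(\bs)=0$ for $s_{j-1}>q$, and $G^j_T=1$. For $a\in(0,1)^k$ define recursively
\[
\tau^a_j=\inf\{q\in D:G^j_q(\tau^a_1,\dots,\tau^a_{j-1})\ge a_j\}.
\]
By induction, $G^j_q(\tau^a_1,\dots,\tau^a_{j-1})$ is $\cF_q$-measurable and vanishes on $\{\tau^a_{j-1}>q\}$. So $\tau^a_j$ is a stopping time and $\tau^a_j\ge\tau^a_{j-1}$. For fixed $\omega$ this is the conditional quantile construction, so $a\mapsto\tau^a(\omega)$ maps product Lebesgue measure to $\mu(\omega)$. By Fubini's theorem, $\tau^a\in\cT_k(\theta)$ for almost all $a$, and $c\le\int\E u(\tau^a)\,da\le p_\theta(u)$.
\end{proof}

\subsection{Dual representation based on supermartingales}

A \emph{supermartingale field} is an infinite sequence $W=(W^k)_{k\in\N}$ of $\cO_k$-measurable functions with values in $[0,\infty]$ such that
\begin{itemize}
\item[(S1)] $\E_\tau W^k(\sigma,\tau')\le W^k(\sigma,\tau)$ for $\sigma\in\cT_{k-1}$ and stopping times $\sigma_{k-1}\le\tau\le\tau'$;
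\item[(S2)] $W^{k+1}(\bt,t_k)\le W^k(\bt)$ pathwise on $\Delta_k$.
\end{itemize}
This class is stable under countable infima, increasing limits, positive linear combinations and composition with nonnegative increasing concave functions. Put $W^\infty(\bt)=\liminf_kW^k(\bt)$ for $\bt\in\Delta_\infty$. For $\tau\in\cT_\infty(\theta)$, the sequence $W^1(\theta),W^1(\tau),W^2(\tau),\dots$ is a nonnegative supermartingale, so
\begin{equation}\label{eq:fatou}
\E_\theta W^\infty(\tau)\le W^1(\theta).
\end{equation}
Let $f:\Delta_\infty\times\Omega\to[0,\infty]$ be any function, measurable or not. We say that $W$ \emph{dominates} $f$ if $W^\infty\ge f$ pathwise, and we set
\[
J_\theta(f)=\inf\{\E W^1(\theta):W\text{ dominates }f\}.
\]
An infimum of dominating fields need not dominate. The next result repairs this at an arbitrarily small cost.

\begin{proposition}\label{prop:inf}
\textbf{(i)} Let $W=\inf_mW_m$ for a sequence of supermartingale fields. There is a supermartingale field $R$ with $R^1=1$ such that $W+\varepsilon R$ dominates $\inf_mW_m^\infty$ for every $\varepsilon>0$.

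\textbf{(ii)} If $f_n\uparrow f$, then $J_\theta(f_n)\uparrow J_\theta(f)$.
\end{proposition}

\begin{proof}
\textbf{(i)} Fix rationals $0<a<b$ and put $\widetilde W_m=1+(W_m\wedge b)$. Given $(\bt,\omega)$, let $\beta_0=0$ and define successively
\begin{gather*}
\alpha_i=\inf\{k>\beta_{i-1}:W^k(\bt)<a\},\qquad m_i=\min\{m:W_m^{\alpha_i}(\bt)<a\},\\
\beta_i=\inf\{k>\alpha_i:W^k_{m_i}(\bt)>b\},
\end{gather*}
stopping if an index is infinite. Set $R^1=1$ and
\[
R^{k+1}=\begin{cases}R^k\,\widetilde W^{k+1}_{m_i}/\widetilde W^k_{m_i},&\text{if }\alpha_i\le k<\beta_i\text{ for some }i,\\ R^k,&\text{otherwise.}\end{cases}
\]
The sets $\{\alpha_i\le k<\beta_i,\ m_i=m\}$ belong to $\cO_k$, so $R$ inherits (S1) and (S2) from the $\widetilde W_m$. On $\{W^\infty<a<b<\inf_mW_m^\infty\}$ all the indices are finite, and
\[
R^k\ge\frac1{1+a}\Big(\frac{1+b}{1+a}\Big)^i\qquad\text{for }k\ge\beta_i.
\]
Now sum these fields over all pairs $(a,b)$, with positive weights of total mass one. The resulting field has $R^\infty=\infty$ wherever $W^\infty<\inf_mW_m^\infty$.

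\textbf{(ii)} Let $c=\lim J_\theta(f_n)\le J_\theta(f)$, and assume $c<\infty$. Choose $W_n$ dominating $f_n$ with $\E W_n^1(\theta)\le c+1/n$. Let $R_n$ be given by (i) for $\underline W_n=\inf_{m\ge n}W_m$. The field $\sup_n\underline W_n+\varepsilon\sum_n2^{-n}R_n$ dominates each $f_n$, hence $f$. Monotone convergence gives $J_\theta(f)\le c+\varepsilon$.
\end{proof}

Our first fields come from the discrete Snell envelopes of BSZ. Fix $m,n\in\N$, and let $\up{t}$ be the first point of $D_m$ not below $t$. Sequences are rounded entrywise. Suppose an integrable random variable $\eta(\bg)$ is given for each grid sequence $\bg\in\Delta_n\cap D_m^n$. For $k\le n$ and grid points $g_1\le\dots\le g_k$, let
\[
S^k(g_1,\dots,g_k)=\esssup\E_{g_k}\eta(g_1,\dots,g_{k-1},\tau_k,\dots,\tau_n),
\]
where $g_k\le\tau_k\le\dots\le\tau_n$ range over $D_m$-valued stopping times. Using c\`adl\`ag versions of the finitely many martingales involved, define
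\begin{equation}\label{eq:grid}
W^k(\bt)=\E_{t_k}S^k(\bg)\big|_{\bg=\up{\bt}}\quad(k\le n),\qquad
W^k(\bt)=\E_{t_k}\eta(\bg)\big|_{\bg=\up{\bt}}\quad(k>n).
\end{equation}
For $k\le n$ we have $W^k(\sigma,\tau)=\E_\tau S^k(\up\sigma,\up\tau)$, and $S^k$ is a supermartingale in its last argument. Discrete optional sampling gives (S1), which for $k>n$ holds with equality. Property (S2) follows from $S^k(\bg)\ge S^{k+1}(\bg,g_k)$ and $S^n(\bg)\ge\E_{g_n}\eta(\bg)$. Thus $W$ is a supermartingale field if $\eta\ge0$. By pasting,
\begin{equation}\label{eq:gridvalue}
\E W^1(\theta)=\sup\{\E\eta(\tau):\tau\in\cT_n(\theta)\text{ with entries in }D_m\}.
\end{equation}

\begin{proposition}\label{prop:super}
For every $\cO_\infty$-measurable $X\ge0$ and every stopping time $\theta$, we have $J_\theta(X)=p_\theta(X)$.
\end{proposition}

\begin{proof}
By \eqref{eq:fatou}, $J_\theta(X)\ge p_\theta(X)$. For the converse, Proposition~\ref{prop:inf}(ii) and scaling let us assume $0\le X\le1$.

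\emph{Step 1: Transfer to a compact space.} The optional $\sigma$-field is generated by the sets $\{(t,\omega):\zeta_0(\omega)\le t\}$, where $\zeta_0$ is a stopping time with values in $[0,T]\cup\{\infty\}$. Hence there are a sequence $\zeta=(\zeta_n)$ of such times and a $[0,1]$-valued Borel function $F$ with
\[
X(\bt)=x(\bt,\zeta),\qquad x(\bt,z):=F\big((\1_{\{z_n\le t_j\}})_{n,j}\big).
\]
The variable $\zeta$ takes values in the compact metric space $K=([0,T]\cup\{\infty\})^\N$. Let $\pi_t$ be its conditional law given $\cF_t$, that is, its prediction process in the sense of Knight (1975). Regularizing the martingales $\E_tf(\zeta)$ for a countable dense set of $f\in C(K)$, we take $\pi$ weakly c\`adl\`ag. It is then the conditional law at every stopping time.

For every $\bt\in\Delta_\infty$ the weak limit $\pi_\bt=\lim_j\pi_{t_j}$ exists. For any $y:\Delta_\infty\times K\to[0,1]$, define the upper integral
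\[
\hat y(\bt)=\int^*y(\bt,z)\,\pi_\bt(dz).
\]
For a strategy $\tau$, martingale convergence shows that $\pi_\tau$ is the conditional law of $\zeta$ given $\bigvee_j\cF_{\tau_j}$. Thus
\begin{equation}\label{eq:hat}
\E\hat y(\tau)=\E y(\tau,\zeta)\qquad\text{for Borel }y.
\end{equation}

We claim that $\hat x=X$ pathwise. Let $z^{(t)}$ be obtained from $z$ by replacing the entries greater than $t$ by $\infty$. The process $\pi_t(\{z:z^{(t)}=\zeta^{(t)}\})$ is a Borel function of $(t,\pi_t,\zeta^{(t)})$, so it is optional. It equals one at each stopping time, hence pathwise by the section theorem. This proves the claim for eventually constant $\bt$. For any other $\bt$ and any $j$, choose $i$ with $t_i>t_j$. The measures $\pi_{t_l}$, $l\ge i$, are carried by the closed set
\[
\{z:z_n\wedge t_i=\zeta_n\wedge t_i\text{ for all }n\},
\]
and therefore so is $\pi_\bt$. On this set $\1_{\{z_n\le t_j\}}=\1_{\{\zeta_n\le t_j\}}$ for all $n$. As $j$ was arbitrary, the claim follows.

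\emph{Step 2: Continuous payoffs.} Put $I(y)=J_\theta(\hat y)$. For Borel $y$ put $p(y)=p_\theta(y(\cdot,\zeta))$, so that $p(y)\le I(y)$ by \eqref{eq:fatou} and \eqref{eq:hat}. Suppose $y$ is continuous and depends only on $(t_1,\dots,t_n,z)$. Then $\delta_m=\sup_{\bt,z}|y(\up\bt,z)-y(\bt,z)|$ tends to zero as $m\to\infty$. Apply \eqref{eq:grid} with $\eta(\bg)=y(\bg,\zeta)+\delta_m$. We obtain
\[
W^\infty(\bt)=\int y(\up\bt,z)\,\pi_\bt(dz)+\delta_m\ge\hat y(\bt).
\]
By \eqref{eq:gridvalue}, $I(y)\le p(y)+\delta_m$. Hence $I(y)=p(y)$.

\emph{Step 3: Measurable payoffs.} Let $d$ be the metric of $K$. A usc function $y$ is the decreasing limit of
\[
y_n(\bt,z)=\sup_{\bt',z'}\Big(y(\bt',z')-n\,d(z,z')-n\sum_{j\le n}|t_j-t_j'|\Big),
\]
and Step~2 applies to each $y_n$. By Proposition~\ref{prop:compact}, $I(y)\le\lim p(y_n)=p(y)$. So $I=p$ on usc functions, and the same proposition shows that $I$ is continuous along decreasing sequences of them. It is continuous along all increasing sequences, by Proposition~\ref{prop:inf}(ii) and monotone convergence for upper integrals. Now \eqref{eq:choquet} gives
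\[
J_\theta(X)=I(x)=\sup\{p(y):y\le x,\ y\text{ usc}\}\le p_\theta(X).\qedhere
\]
\end{proof}

\subsection{Martingales depending on earlier exercise times}

For each fixed $\sigma$, (F1) can be applied to a supermartingale $W^k(\sigma,\cdot)$ of class (D). We need one measurable function that serves all $\sigma$ at once. In this subsection $2\le k<\infty$. We call a real $\cO_k$-measurable function $G$ \emph{regulated} if, for each $\sigma\in\cT_{k-1}$, the path $G(\sigma,\cdot)$ almost surely has finite left and right limits on $[\sigma_{k-1},T]$.

\begin{proposition}\label{prop:meas}
If $G$ is regulated, there is a jointly measurable $g$ on $\Delta_{k-1}\times\Omega$ such that, for each $\sigma\in\cT_{k-1}$, almost surely $g(\sigma)=\inf_{t\ge\sigma_{k-1}}G(\sigma,t)$.
\end{proposition}

\begin{proof}
Since $G$ depends on $\omega$ through countably many events, $G(\bs,t)=\gamma(\bs,t,\zeta)$ for a Borel function $\gamma$ and a random variable $\zeta$ in $K=\{0,1\}^\N$. Let $\gamma_0(\bs,z)$ be the infimum of $\gamma(\bs,q,z)$ over $q\in D\cap[s_{k-1},T]$, and consider the Borel set
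\[
\Gamma=\{((\bs,z),t):t\ge s_{k-1},\ \gamma(\bs,t,z)<\gamma_0(\bs,z)\}.
\]
By (F3), the set $A$ of points $(\bs,z)$ with uncountable section is analytic. Every point of a section is a discontinuity of $\gamma(\bs,\cdot,z)$. A path with left and right limits has only countably many discontinuities, so $(\sigma,\zeta)\notin A$ almost surely for each $\sigma$.

For $C\subset\Delta_{k-1}\times K$ define
\[
c(C)=\inf_{B\supset C,\ B\text{ Borel}}\ \sup_{\sigma\in\cT_{k-1}}P((\sigma,\zeta)\in B).
\]
The infimum is attained, by intersecting a minimizing sequence. If $C_n\uparrow C$ and $B_n$ is a minimizer for $C_n$, then $\liminf B_n\supset C$, and Fatou's lemma gives $c(C)=\lim c(C_n)$. Continuity along decreasing compact sets follows from Proposition~\ref{prop:compact}. As $c$ vanishes on compact subsets of $A$, (F2) provides a Borel set $B\supset A$ with $c(B)=0$.

Outside $B$, (F3) writes $\Gamma$ as a countable union of Borel graphs. There $\inf_t\gamma(\bs,t,z)$ is the infimum of $\gamma_0$ and the values of $\gamma$ on these graphs, so it is Borel. Extend it by zero on $B$ and substitute $z=\zeta$.
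\end{proof}

Let $\xi\ge0$ be jointly measurable on $\Delta_{k-1}\times\Omega$, with $\E\xi(\sigma)<\infty$ for each $\sigma$. There is a real $\cO_k$-measurable function $N^\xi$ such that
\[
N^\xi(\sigma,\tau)=\E_\tau\xi(\sigma)\qquad\text{for all }(\sigma,\tau)\in\cT_k;
\]
compare Stricker and Yor (1978). Indeed, for bounded $\xi=f(\bs)\eta$ take $f(\bs)\E_t\eta$. The monotone class theorem and truncation give the general case, on taking upper limits of the versions and replacing infinite values by zero. By the section theorem, $N^\xi(\sigma,\cdot)$ is indistinguishable on $[\sigma_{k-1},T]$ from the c\`adl\`ag martingale $\E_t\xi(\sigma)$.

\begin{proposition}\label{prop:maj}
Let $G\ge0$ be regulated and of class (D). There is a jointly measurable $\xi\ge0$ such that $\{\xi(\sigma):\sigma\in\cT_{k-1}\}$ is uniformly integrable and, for each $\sigma\in\cT_{k-1}$,
\begin{gather}
\E_\tau\xi(\sigma)\ge G(\sigma,\tau)\quad\text{for all stopping times }\tau\ge\sigma_{k-1},\label{eq:bound}\\
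\E\xi(\sigma)=\sup_{\tau\ge\sigma_{k-1}}\E G(\sigma,\tau).\label{eq:tight}
\end{gather}
\end{proposition}

\begin{proof}
Call a jointly measurable $\xi\ge0$ a \emph{bound} if each $\xi(\sigma)$ is integrable and \eqref{eq:bound} holds. We first show that below any bound $\xi_0$ there is a bound satisfying \eqref{eq:tight}.

Given a bound $\xi_n$, let $g_n$ be the function from Proposition~\ref{prop:meas} for $N^{\xi_n}-G$. By the section theorem and the definition of $g_n$,
\[
0\le g_n(\sigma)\le\E_\tau\xi_n(\sigma)-G(\sigma,\tau).
\]
Put $\xi_{n+1}=(\xi_n-g_n^+)^+$. Taking $\tau=T$ shows that $\xi_{n+1}(\sigma)=\xi_n(\sigma)-g_n(\sigma)$. Applying $\E_\tau$ to the display then shows that $\xi_{n+1}$ is a bound. By dominated convergence, so is the decreasing limit $\xi$.

Fix $\sigma$ and put $H_t=N^\xi(\sigma,t)-G(\sigma,t)\ge0$ for $t\ge\sigma_{k-1}$. We have $\inf_tH_t\le g_n(\sigma)$ for all $n$, and $\sum_ng_n(\sigma)\le\xi_0(\sigma)<\infty$. So $\inf_tH_t=0$ almost surely. The section theorem gives a stopping time $\tau\ge\sigma_{k-1}$ with $P(H_\tau\ge\varepsilon)\le\varepsilon$. Then
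\[
\E\xi(\sigma)-\E G(\sigma,\tau)=\E H_\tau\le\varepsilon+\E\big[\xi(\sigma)\1_{\{H_\tau\ge\varepsilon\}}\big],
\]
and the right side tends to zero with $\varepsilon$. This proves \eqref{eq:tight}.

It remains to find a bound $\xi_0$ that is uniformly integrable over $\sigma$. Choose $0=c_0<c_1<\cdots$ tending to infinity such that $\E(G(\sigma,\tau)-c_n)^+\le2^{-n}$ for all $(\sigma,\tau)\in\cT_k$ and $n\ge1$. Write $G=\sum_{n\ge0}G_n$, where $G_n=(G-c_n)^+\wedge(c_{n+1}-c_n)$. Each $G_n$ is regulated and has the constant bound $c_{n+1}-c_n$. By the first part, it has a bound $\xi^{(n)}\le c_{n+1}-c_n$, with $\E\xi^{(n)}(\sigma)\le2^{-n}$ if $n\ge1$. Then $\xi_0=\sum_n\xi^{(n)}$ is a bound for $G$, and $\E(\xi_0(\sigma)-c_n)^+\le2^{1-n}$ for all $\sigma$ and $n\ge1$.
\end{proof}

\subsection{Proof of the dual representation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $M$ be a martingale field and $\tau\in\cT_L(\theta)$. By optional sampling, the sums $\sum_{k\le n}M^k(\tau)$ form an $(\cF_{\tau_n})$-martingale with conditional mean $M^1(\theta)$ given $\cF_\theta$. If $L=\infty$, they converge almost surely and in $L^1$. Inserting $\tau$ into the supremum therefore gives $\E_\theta X(\tau)\le\E_\theta\Theta_\theta(M)$. This proves (i), with $Y(\theta)$ in place of $Y_\theta$.

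In Steps 1--4 we assume $X\ge0$ and regard $X$ as a function on $\Delta_\infty\times\Omega$.

\emph{Step 1: The value process.} By de la Vall\'ee Poussin's criterion, there is a convex increasing bijection $\varphi$ of $[0,\infty]$ with $\varphi(x)/x\to\infty$ and $p_0(\varphi(X))<\infty$. By Proposition~\ref{prop:super}, some field $W$ with $\E W^1(0)<\infty$ dominates $\varphi(X)$. Then $\Phi=\varphi^{-1}(W)$ is a supermartingale field that dominates $X$, and the family $\{\Phi^k(\tau):k\in\N,\ \tau\in\cT_k\}$ is uniformly integrable.

Let $\mathcal W$ be the class of countable infima of fields dominating $X$. By \eqref{eq:fatou}, each $W\in\mathcal W$ satisfies $W^1(\theta)\ge Y(\theta)$. Proposition~\ref{prop:super} gives $J_\theta(X)=\E Y(\theta)$. So for any countable set of stopping times, some member of $\mathcal W$ gives equality at all of them.

Choose $\overline W\in\mathcal W$ with $\overline W\le\Phi$ and equality at all $q\in D$. By (F1), the right jumps of $\overline W^1$ are exhausted by stopping times $\theta_n$. Choose $W\in\mathcal W$ with $W\le\overline W$ and equality at all $\theta_n$. Now let $\theta$ be arbitrary. On $\bigcup_n\{\theta=\theta_n\}$ we have $W^1(\theta)=Y(\theta)$ by \eqref{eq:paste}. The complement of this event belongs to $\cF_\theta$, and on it $\overline W^1$ is right-continuous at $\theta$. Rounding $\theta$ up to $D_m$ and using \eqref{eq:paste}, we obtain there
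\[
W^1(\theta)\le\overline W^1(\theta)=\lim_m\E_\theta\overline W^1(\up\theta)=\lim_m\E_\theta Y(\up\theta)\le Y(\theta),
\]
with limits in $L^1$. Thus $Y:=W^1$ satisfies $Y_\theta=Y(\theta)$ for all $\theta$.

\emph{Step 2: A finite dominating field.} If $L=\infty$, take $R$ from Proposition~\ref{prop:inf}(i) and put $Z=(W+\varepsilon R)\wedge\Phi$. Suppose $L<\infty$. For a finite sequence $\bt$, let $\bar\bt\in\Delta_\infty$ be obtained by repeating its last entry. Applying (S2) along $\bar\bt$ shows that the $L$th component of every dominating field is at least $X$. Hence $W^L\ge X$. We put $Z^k=W^k$ for $k\le L$, $Z^k=X$ for $k>L$, and $\varepsilon=0$. In both cases $Z$ is a supermartingale field that dominates $X$, we have $Z^1\le Y+\varepsilon$, and $\{Z^k(\tau)\}_{k,\tau}$ is uniformly integrable.

We next remove infinite values. For $\bt\in\Delta_k$, the sequence $(Z^j(\bar\bt))_{j\ge k}$ is nonincreasing and bounded below by $X(\bar\bt)$. Let $w(\bt)$ be its first finite term, or $X(\bar\bt)$ if there is none. Wherever $Z^k(\bt)=\infty$, replace it by
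\[
w(\bt)+\#\{t_1,\dots,t_k\},
\]
where the second term counts distinct entries. The result is $\cO_k$-measurable and almost surely unchanged along each strategy, so (S1) and uniform integrability persist. If $Z^k(\bt)$ was finite, neither side of (S2) changes. If it was infinite, then $w(\bt)=w(\bt,t_k)$, and (S2) follows. Domination also persists. Along an eventually constant sequence the new values are eventually at least $X$, and along any other sequence the replacement values tend to infinity. So we may assume that each $Z^k$ is real.

\emph{Step 3: The martingale field.} Let $M^1$ be the martingale in the Mertens decomposition of $Z^1$. For $k\ge2$, the function $Z^k$ is regulated, by (S1) and (F1) in the filtration $(\cF_{t\vee\sigma_{k-1}})$. Let $\xi^k$ be given by Proposition~\ref{prop:maj} for $G=Z^k$. By (S1), the supremum in \eqref{eq:tight} is attained at $\sigma_{k-1}$. Together with \eqref{eq:bound}, this gives $\E_{\sigma_{k-1}}\xi^k(\sigma)=Z^k(\sigma,\sigma_{k-1})$. Define
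\[
M^k(\bs,t)=\1_{\{t>s_{k-1}\}}\Big(\max\big\{N^{\xi^k}(\bs,t),Z^k(\bs,t)\big\}-Z^k(\bs,s_{k-1})\Big).
\]
By \eqref{eq:bound} and the section theorem, $M^k(\sigma,\cdot)$ is indistinguishable from $\E_t\xi^k(\sigma)-\E_{\sigma_{k-1}}\xi^k(\sigma)$ on $[\sigma_{k-1},T]$. So $M^k$ satisfies (a) and (b) and is of class (D). By construction and (S2), we have pathwise
\begin{equation}\label{eq:tele}
M^1(t_1)-M^1(r)\ge Z^1(t_1)-Z^1(r)\quad(r\le t_1),\qquad M^k\ge Z^k-Z^{k-1}\quad(k\ge2).
\end{equation}
In particular, $\sum_{k=2}^nM^k(\tau)=Z^n(\tau)-Z^1(\tau)+B_n$, where $B_n\ge0$ increases with $n$ and $\E B_n\le\E Z^1(0)$. The partial sums are therefore uniformly integrable, and $M$ is a martingale field. Summing \eqref{eq:tele} gives
\[
\sum_{k=1}^LM^k(\bt)-M^1(r)\ge Z^L(\bt)-Z^1(r)\ge X(\bt)-Y_r-\varepsilon
\]
whenever $t_1\ge r$, for finite and infinite $L$. Hence $\Theta_r(M)\le Y_r+\varepsilon$ for all $r$.

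\emph{Step 4: Equality for finite $L$.} Here $\varepsilon=0$, so (i) and Step~3 give $\Theta_\theta(M)=Y_\theta$ almost surely for each $\theta$. Outside one null set, equality then holds on $D$ and at all right jumps of $Y$. The function $r\mapsto\Theta_r(M)-M^1(r)$ is nonincreasing. At any remaining $r$, therefore,
\[
\Theta_r(M)-M^1(r)\ge\lim_{q\downarrow r,\ q\in D}\big(Y_q-M^1(q)\big)=Y_r-M^1(r).
\]

\emph{Step 5: Signed cashflows.} For $L=\infty$, add a constant to $X$. For $L<\infty$, let $\check Y$ and $\check M$ be the value process and the field just constructed for $X^-$. The cashflow
\[
\widetilde X=X+\check Y_0+\sum_{k=1}^L\check M^k
\]
is nonnegative and of class (D). Its value at $\theta$ is $Y(\theta)+\check Y_0+\check M^1(\theta)$. Let $\widetilde Y$ and $\widetilde M$ be its value process and field. Then $Y=\widetilde Y-\check Y_0-\check M^1$ and $M^*=\widetilde M-\check M$ satisfy (ii).
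\end{proof}

\section{Dual representations with finitely many martingales}\label{sec:finite}

A martingale field is in general an uncountable family. We now single out two classes of cashflows for which finitely many ordinary martingales are enough. Throughout this section $L<\infty$.

\subsection{Upper semicontinuous cashflows}

A \emph{grid field} is a martingale field of the form
\[
M^k(\bs,t)=N^{k,\up\bs}_t-N^{k,\up\bs}_{s_{k-1}},
\]
where the rounding refers to some $D_m$ and the $N^{k,\bg}$ are c\`adl\`ag martingales. The supremum in $\Theta$ still runs over all real exercise times.

\begin{theorem}\label{thm:usc}
Let $X$ be an optional cashflow that is usc in $\bt$, with $\E\sup_\bt|X(\bt)|<\infty$. For each $\varepsilon>0$ there are a grid field $M$ and an $\cF_0$-measurable variable $y$ such that $\Theta_0(M)\le y$ almost surely and $\E y\le\E Y_0+\varepsilon$.
\end{theorem}

\begin{proof}
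Let $Q$ range over the intersections of $\Delta_L$ with the closed cubes of the grid $D_m^L$, and put $u_m(\bt)=\max_{Q\ni\bt}\sup_QX$. These functions are jointly measurable and usc, and they decrease to $X$. Define $W$ by \eqref{eq:grid} with $n=L$ and $\eta(\bg)=u_m(\bg)$; properties (S1) and (S2) did not require $\eta\ge0$. By \eqref{eq:gridvalue} and Proposition~\ref{prop:compact}, $y=W^1(0)$ has the required mean for large $m$.

For a grid sequence $\bg$ and $q\in D$, the variable $\sup\{X(\bt):\up\bt=\bg,\ t_L\le q\}$ is $\cF_q$-measurable and at most $\eta(\bg)$. So it is at most $\E_q\eta(\bg)$. Letting $q$ decrease to $t_L$, or taking $q=T$ if $t_L=T$, gives $X\le W^L$ pathwise.

For a grid sequence $\bg$ of length $k-1$, let $N^{k,\bg}$ be the martingale in the Mertens decomposition of the strong supermartingale $t\mapsto\E_tS^k(\bg,\up t\vee g_{k-1})$. This process equals $W^k(\bs,t)$ whenever $\up\bs=\bg$ and $t\ge s_{k-1}$. The resulting grid field therefore satisfies \eqref{eq:tele} with $W$ in place of $Z$. Summation gives $\Theta_0(M)\le y$.
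\end{proof}

\subsection{Volume constraints and refraction periods}

We turn to the continuous-time form of the cashflow in Section~3 of BSZ,
\[
X(\bt)=\sum_{k=1}^LU^k_{t_k}\prod_{l<k}V^l_{t_l}.
\]
The processes $U^k$ are optional and of class (D). The $V^l$ are optional, nonnegative and bounded, with $V^L=1$. The volume process $v$ is optional with values in $\{1,\dots,L\}$, and $v_T=L$. The refraction map $(t,\omega)\mapsto\rho^t(\omega)$ is jointly measurable, with $t<\rho^t\le T$ for $t<T$ and $\rho^T=T$. We assume that $\rho^\tau$ is a stopping time whenever $\tau$ is.

Let $\cC$ be the random set of $\bt\in\Delta_L$ such that
\[
\#\{j:t_j=t_k\}\le v_{t_k}\quad(k\ge1),\qquad t_k>t_{k-1}\ \Longrightarrow\ t_k\ge\rho^{t_{k-1}}\quad(k\ge2).
\]
Let $Y^\cC(\theta)$ be the essential supremum of $\E_\theta X(\tau)$ over those $\tau\in\cT_L(\theta)$ that lie in $\cC$ almost surely.

For an optional process $A$ of class (D), let $\mathsf PA$ be the optional projection of $t\mapsto A_{\rho^t}$. Thus $(\mathsf PA)_\tau=\E_\tau A_{\rho^\tau}$, and $\mathsf PA$ is again of class (D). Put $Y^{L+1}=0$. For $k=L,\dots,1$, let $Y^k$ be the Snell envelope of
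\[
H^k_t=\max_{1\le n\le v_t\wedge(L-k+1)}\Big(\sum_{j=k}^{k+n-1}U^j_t\prod_{l=k}^{j-1}V^l_t+(\mathsf PY^{k+n})_t\prod_{l=k}^{k+n-1}V^l_t\Big),
\]
and let $Y^k=Y^k_0+N^{*k}-A^{*k}$ be its Mertens decomposition. Given c\`adl\`ag martingales $N^k$ and optional processes $A^k$ of class (D), set
\begin{gather*}
d^k(s,t)=N^k_t-N^k_s-A^k_{\rho^s}+(\mathsf PA^k)_s,\\
\Xi_r(N,A)=\sup_{\bt\in\cC,\ t_1\ge r}\Big(X(\bt)+N^1_r-N^1_{t_1}-\sum_{k=2}^L\1_{\{t_k>t_{k-1}\}}\,d^k(t_{k-1},t_k)\prod_{l<k}V^l_{t_l}\Big).
\end{gather*}
This is the penalty of Theorem~11 of BSZ, in the form used for their Proposition~13. The next result carries it to continuous time. The proof is direct and does not need Choquet's theorem.

\begin{theorem}\label{thm:swing}
Under the assumptions of this subsection, $Y^\cC(\theta)=Y^1_\theta$ for every stopping time $\theta$, and the following hold.

\textbf{(i)} For all $(N,A)$ as above, $Y^1_\theta\le\E_\theta\Xi_\theta(N,A)$.

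\textbf{(ii)} Almost surely, $Y^1_r=\Xi_r(N^*,A^*)$ for all $r\in[0,T]$.
\end{theorem}

\begin{proof}
Along a strategy, $\E_{\tau_{k-1}}d^k(\tau_{k-1},\tau_k)=0$, and the factors multiplying $d^k$ are bounded and $\cF_{\tau_{k-1}}$-measurable. Hence $Y^\cC(\theta)\le\E_\theta\Xi_\theta(N,A)$.

Let $\bt\in\cC$, and group its entries into blocks of equal times. Consider the block consisting of rights $k,\dots,k+n-1$. Since $Y^k\ge H^k$, its contribution to $X(\bt)$ is at most
\[
Y^k_{t_k}\prod_{l<k}V^l_{t_l}-(\mathsf PY^{k+n})_{t_k}\prod_{l<k+n}V^l_{t_l}.
\]
Summing over the blocks gives
\[
X(\bt)\le Y^1_{t_1}+\sum_{k=2}^L\1_{\{t_k>t_{k-1}\}}\big(Y^k_{t_k}-(\mathsf PY^k)_{t_{k-1}}\big)\prod_{l<k}V^l_{t_l}.
\]
We have $\mathsf PN^{*k}=N^{*k}$, and $A^{*k}$ is nondecreasing. So for $(N,A)=(N^*,A^*)$ and $t\ge\rho^s$,
\[
Y^k_t-(\mathsf PY^k)_s=N^{*k}_t-N^{*k}_s-A^{*k}_t+(\mathsf PA^{*k})_s\le d^k(s,t).
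\]
Also $Y^1_{t_1}\le Y^1_r+N^{*1}_{t_1}-N^{*1}_r$ for $r\le t_1$. Thus $\Xi_r(N^*,A^*)\le Y^1_r$ pathwise, and $Y^\cC(\theta)\le Y^1_\theta$.

The same argument applies to the problem with rights $k,\dots,L$ and cashflow $X^k=\sum_{j\ge k}U^j_{t_j}\prod_{l=k}^{j-1}V^l_{t_l}$. Its loss $Y^k_\theta-\E_\theta X^k(\tau)$ is therefore nonnegative for every feasible $\tau$ with entries at least $\theta$. We show by backward induction on $k$ that the expected loss can be made arbitrarily small. Choose a stopping time $\tau\ge\theta$ with $\E H^k_\tau\ge\E Y^k_\theta-\varepsilon$. Exercise $n$ rights at $\tau$, where $n$ is the least maximizer in $H^k_\tau$. For each of the finitely many values of $n$, continue with a strategy for the remaining rights that starts from $\rho^\tau$ and has expected loss at most $\varepsilon$. The pasted strategy is feasible, also on $\{\tau=T\}$ because $v_T=L$. Its expected loss is at most $(1+LC)\varepsilon$, where $C$ bounds the products of the $V^l$.

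Hence $Y^\cC(\theta)=Y^1_\theta$. This proves (i) and gives $\Xi_\theta(N^*,A^*)=Y^1_\theta$ for each $\theta$. Equality for all $r$ follows as in Step~4 of the proof of Theorem~\ref{thm:main}.
\end{proof}

\section{Examples}\label{sec:ex}

In the first three examples $L=2$.

\begin{example}[\textbf{Random parameters are needed}]
Let $S$ be a stopping time with an atomless law on $(0,T)$. Put $X(s,t)=\1_{\{s=S<t\}}$, so that $Y_0=1$. Take $M^1=0$ and $M^2=X$. For each deterministic $s$, the process $M^2(s,\cdot)$ is almost surely zero, yet $\Theta_0(M)=0$. Theorem~\ref{thm:main}(i) would thus be false if Definition~\ref{def:field}(b) were required only for deterministic $\sigma$.
\end{example}

\begin{example}[\textbf{Nonmeasurable Doob martingales}]\label{ex:doob}
Let $T=4$, and let the filtration reveal a fair $\{0,1\}$-valued coin $\eta$ at time $2$. Choose a Borel set $B\subset[0,1]\times[3,4]$ whose projection $A$ on the first factor is not Borel. Put $X(s,t)=\eta\1_B(s,t)$. For $s\le1$, the Snell envelope of $X(s,\cdot)$ equals $\1_A(s)\E_t\eta$ on $[s,3]$. Its martingale part, started at zero, has the value $\1_A(s)(\eta-\frac12)$ at time $2$. The expected absolute value is $\frac12\1_A(s)$, which is not Borel in $s$. By Fubini's theorem, no choice of versions of these martingales is jointly measurable in $(s,\omega)$.
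\end{example}

\begin{example}[\textbf{Irregular paths are needed}]\label{ex:bm}
Let $B$ be a Brownian motion in its usual filtration. Put $X(s,t)=1$ if $s<t$ and $B_s=\max_{[s,t]}B$, and $X(s,t)=0$ otherwise. After any stopping time, $B$ immediately exceeds its current value, so $Y=0$. The field $M^1=0$, $M^2=X$ is optimal.

Suppose instead that $M$ is a martingale field for which, outside one null set, $M^2(s,\cdot)$ is right-continuous for every $s$. If $s$ is a time of local maximum of $B$, letting $t\downarrow s$ gives $\Theta_0(M)\ge1-M^1(s)$. Such times accumulate at zero, so $\Theta_0(M)\ge1$. The null set in Definition~\ref{def:field}(b) must therefore be allowed to depend on $\sigma$. The same argument applies to grid fields, so upper semicontinuity cannot be dropped from Theorem~\ref{thm:usc}.
\end{example}

\begin{example}[\textbf{No attainment for infinitely many rights}]\label{ex:inf}
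Let $L=\infty$ and $r_n=T(1-2^{-n})$. Let the filtration reveal independent fair $\{0,1\}$-valued coins $\eta_n$ at the times $r_n$, $n\ge1$. Put $X(\bt)=1$ if there are $n_1<n_2<\cdots$ with $t_k=r_{n_k}$ and $\eta_{n_k+1}=1$ for all $k$, and $X(\bt)=0$ otherwise. This cashflow is $\cO_\infty$-measurable, because $\eta_{n_k+1}$ is known at time $t_{k+1}$. A strategy meets the first $k$ requirements with probability at most $2^{-k}$, so $Y=0$.

Suppose that $\E\Theta_0(M)=0$ for a martingale field $M$. The zero sequence shows that $\Theta_0(M)\ge0$, so $\Theta_0(M)=0$ almost surely. For each strategy $\tau$, the sum $\sum_kM^k(\tau)$ is then nonnegative with mean zero, and hence vanishes. Apply this to the countably many deterministic, eventually constant sequences with entries in $\{r_n\}$. Outside one null set, all partial sums of $M$ vanish along all sequences with entries in $\{r_n\}$. Almost surely infinitely many coins equal one, so one such sequence has $X(\bt)=1$. This gives $\Theta_0(M)\ge1$, a contradiction.
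\end{example}

\end{document}
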